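# ON THE ORDER OF NONLINEARITY OF ADAPTIVE ESTIMATES IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**I.** Let a function $f$ on $[0,1]$ be observed in noise at equidistant points,

$$y_i=f(x_i)+\sigma\xi_i,\qquad x_i=(2i-1)/(2n),\qquad i=1,\dots,n, \tag{1}$$

the $\xi_i$ being independent standard Gaussian variables. We identify a function with the vector of its values at the $x_i$ and put $\|v\|^2=n^{-1}\sum v_i^2$. The risks of an estimate $\hat f$ at a point and on a class are

$$r(f,\hat f)=E_f\|\hat f-f\|^2,\qquad r(F,\hat f)=\sup_{f\in F}r(f,\hat f).$$

A sequence of estimates is asymptotically minimax (a.m.) on $F$ if the ratio of its risk on $F$ to the least possible one tends to 1. We deal with the Sobolev classes

$$W_p^q(P,V)=\{f\colon\ \|f^{(q)}\|_p^2\le P,\ \|f\|_2^2\le V\},\qquad q=1,2,\dots,\quad 1\le p\le 2,$$

where $\|\cdot\|_p$ is the norm of $L_p(0,1)$.

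When $p=2$ and the class is known, a linear estimate is a.m. [1], [2]. There are two classical reasons for going beyond linear estimates. First, $q$ and $P$ are rarely known. Efromovich and Pinsker [3] in the white noise model, and Golubev and Nussbaum [4] in the model (1), constructed nonlinear estimates which are a.m. for all $q$ and $P$ at once. Second, for $p<2$ linear estimates miss the optimal rate even when the class is known [5], [6].

These results compare linear estimates with arbitrary ones. They do not say *how* nonlinear a good estimate has to be. To make this question precise we say that $\hat f$ has *order at most* $D$ if

$$\hat f=\sum_{S\subset\{1,\dots,n\},\ |S|\le D}g_S(y_i,\ i\in S), \tag{2}$$

where the $g_S$ are arbitrary measurable functions with values in $\mathbf R^n$. This is the order in the sense of Hoeffding's $U$-statistics [7], that is, the number of observations allowed to interact. Linear estimates have order 1, and polynomials of degree $D$ in $y_1,\dots,y_n$ have order at most $D$. So does any average of estimates computed from subsamples of size $D$, as in subagging [8] or divide-and-conquer regression [9], however each of them is constructed and tuned on its own subsample.

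The purpose of this paper is to find the order that is needed. We show that estimates of order at most $D_n$ can be a.m. on all the classes $W_2^q(P,V)$ if and only if $D_n\ge n^{1/2-o(1)}$. For $p<2$ we find the best rate attainable at each order $D$, apart from a logarithmic gap when $q=p=1$. This rate joins the linear rate to the optimal one. For polynomial estimates and two given periodic classes with $p=2$ and different $q$, we find the least degree that permits adaptation, with its exact constant.

The closest earlier result known to us is due to Cai [10] (see also [11]). He showed that a rate adaptive rule cannot treat the empirical coefficients separately and has to pool logarithmically many of them. That restriction differs from (2), since a function of a single Fourier coefficient may already have order $n$. Szabó and van Zanten [12] showed that certain distributed procedures fail to adapt. Polynomial degree, and the order (2) under the name of coordinate degree, serve as models of efficient computation in high-dimensional problems [13], [14]. The obstacle found here is not computational, since fast optimal estimates exist in the model (1).

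Our lower bounds borrow from the polynomial method of complexity theory, in which symmetrization is combined with inequalities for derivatives of polynomials [15]. Our upper bounds use polynomial versions of thresholding [6] and of the blockwise Stein rule [16, Chap. 3].

**II.** Put $\varepsilon^2=\sigma^2/n$ and

$$w_n(q,P)=\left[\frac{(q+1)(2q+1)P}{q\,\pi^{2q}\varepsilon^2}\right]^{1/(2q+1)},\qquad \Delta_n(q,P)=\frac{q}{q+1}\,\varepsilon^2w_n(q,P).$$

The minimax risk on $W_2^q(P,V)$ is $(1+o(1))\Delta_n(q,P)$, and the same holds on the subclass of periodic functions [1], [2], [4, Lemma 1]. With $w=w_n(q,P)$ we have

$$\Delta_n(q,P)=P(\pi w)^{-2q}+\varepsilon^2w\int_0^1(1-t^q)^2dt=(2q+1)P(\pi w)^{-2q}. \tag{3}$$

Let $1\le q_0<q_1\le\infty$, where $q_0$ is an integer and $q_1$ is an integer or $\infty$. We call a sequence of estimates *adaptive on* $[q_0,q_1]$ if it is a.m. on $W_2^q(P,V)$ for every integer $q$ in this range and all $P,V>0$. Put

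$$\gamma=\frac{q_1-q_0}{2q_1+1}\quad (q_1<\infty),\qquad \gamma=\frac12\quad (q_1=\infty).$$

THEOREM 1. (a) *If estimates $\hat f_n$ of order at most $D_n$ are adaptive on $[q_0,q_1]$, even for a known $\sigma$, then*

$$\liminf_{n\to\infty}\ \log D_n/\log n\ \ge\ \gamma. \tag{4}$$

*For $q_1=\infty$ this already follows if $r(W_2^q(1,1),\hat f_n)\le n^{-2q/(2q+1)+o(1)}$ for every $q\ge q_0$.*

(b) *Suppose that $D_n/n^\gamma\to\infty$ if $q_1<\infty$, and that* (4) *holds if $q_1=\infty$. Then there are polynomial estimates of degree at most $D_n$, not depending on $\sigma$, which are adaptive on $[q_0,q_1]$ for every $\sigma>0$.*

Thus the adaptation achieved in [4] requires about $\sqrt n$ observations to interact. In particular, no average over subsamples of size $n^\beta$, $\beta<1/2$, attains all the optimal rates.

We turn to $p<2$. Let $s=q+1/2-1/p$ and

$$\psi_n(D)=n^{-2q/(2q+1)}+n^{-2s/(2s+1)}D^{-(2-p)/(2s+1)}.$$

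Denote by $R_n(D)$ the infimum of $r(W_p^q(P,V),\hat f)$ over estimates of order at most $D$. Denote by $R_n^{\rm pol}(D)$ the infimum over polynomials of degree at most $D$.

THEOREM 2. *Let $1\le p<2$. There are positive constants $c$, $C$, $n_0$, depending only on $p,q,P,V,\sigma$, such that for all $n\ge n_0$ and $D\ge1$*

$$c\,\psi_n(D)\le R_n^{\rm pol}(D)\le C\psi_n(D).$$

*The same bounds hold for $R_n(D)$ unless $q=p=1$. In that case $c\,\psi_n(D\log n)\le R_n(D)\le C\psi_n(D)$.*

The two ends $D=1$ and $D=\infty$ are the rates of [5], [6]. The quantity $\psi_n(D)$ reaches the optimal rate when $D$ is of order $n^{1/(p(2q+1))}$. For functions of bounded variation ($q=p=1$) we have $\psi_n(D)=n^{-2/3}+(nD)^{-1/2}$.

For polynomials and two given classes the constants can also be found. Let $q_0<q_1<\infty$, and let $F_i$, $i=0,1$, consist of the periodic functions in $W_2^{q_i}(P_i,V)$. Write $w_i=w_n(q_i,P_i)$, $\Delta_i=\Delta_n(q_i,P_i)$, and

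$$D_n^*=(2q_0+1)^{-1/2}(w_0/w_1)^{q_0},$$

$$\Gamma(z)=\min_{\mu>0}\left\{\frac{\mu^2}{2q_1+1}+\frac{q_1+1}{q_1}\int_0^\infty\big(1-\min(\mu t^{q_1},\,zt^{q_0})\big)_+^2\,dt\right\}. \tag{5}$$

If the term $zt^{q_0}$ is omitted, the expression in braces becomes $(\mu^2+2q_1\mu^{-1/q_1})/(2q_1+1)$, which attains its minimum 1 only at $\mu=1$. Hence $\Gamma(z)=1$ for $z\ge1$ and $\Gamma(z)>1$ for $z<1$.

THEOREM 3. *Let $D_n/D_n^*\to\lambda\in(0,\infty)$ and $A_0,A_1<\infty$. Polynomial estimates $\hat f_n$ of degree at most $D_n$ with*

$$\limsup_{n\to\infty}\ r(F_i,\hat f_n)/\Delta_i\le A_i,\qquad i=0,1,$$

*exist if and only if $A_0\ge1$ and $A_1\ge\Gamma(\lambda\sqrt{A_0})$. For an arbitrary sequence $D_n$, polynomials of degree at most $D_n$ can be a.m. on both $F_0$ and $F_1$ if and only if $\liminf D_n/D_n^*\ge1$.*

The last result involves no smoothness. It carries lower bounds for linear estimates over to estimates of low order.

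THEOREM 4. *Let $n\ge2$. Suppose that $\max_i|f(x_i)|\le H\sigma$ and $tf\in F$ whenever $f\in F$, $|t|\le1$. Then for every estimate $\hat f$ of order at most $D$ there is a linear estimate $\tilde f$ with*

$$r(F,\tilde f)\le C(H)\,(D\log n)^2\,r(F,\hat f).$$

The lower bounds have a common source. To suppress the noise in some direction, an estimate must have a bias with slope close to $-1$ in that direction. The bias must nevertheless remain small along the whole segment contained in the class. For an estimate of low order the bias is nearly a polynomial of low degree, and such a polynomial cannot do both.

**III.** The proofs rest on five lemmas. The letters $c$, $C$ denote positive constants independent of $n$ and $D$. In a basis $\{e_k\}$ orthonormal for $\|\cdot\|$, the observations have coordinates $Y_k=\theta_k+\varepsilon\zeta_k$. Here the $\theta_k$ are the coordinates of $f$ and the $\zeta_k$ are independent standard Gaussian variables. For coordinate vectors, $\|\cdot\|$ is the Euclidean norm and $|\cdot|_p$ is the $l_p$-norm.

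Let $b(f)=E_f\hat f-f$, and let $\partial_k$ denote the derivative in the direction $e_k$. Since $e_k+\partial_kb(f)=\varepsilon^{-1}E_f(\hat f-f)\zeta_k$, Bessel's inequality gives the Cramér–Rao bound

$$r(f,\hat f)\ge\|b(f)\|^2+\varepsilon^2\sum_k\|e_k+\partial_kb(f)\|^2. \tag{6}$$

We also use the inequality of Bernstein and V. A. Markov [17, Chap. IV]: a polynomial $B(t)=\sum c_jt^j$ of degree at most $K$ satisfies

$$\|c_j\|\le\frac{K^j}{j!}\max_{|t|\le1}\|B(t)\|. \tag{7}$$

The case of vector coefficients follows from the scalar one by taking inner products.

LEMMA 1. *Let $\hat f$ have order at most $D$, and let $r(g+tv,\hat f)\le M^2$ for $|t|\le1$. Suppose that $\max|v_i|\le H\sigma n^{-\kappa}$, where $H\ge1$, $\kappa\ge0$. Put*

$$K=\big\lceil D\max(4eH^2,\ 1/(2\kappa))\big\rceil\ \ (\kappa>0),\qquad K=\big\lceil D\max(4e^2H^2,\ \log n)\big\rceil\ \ (\kappa=0).$$

*Then $b(g+tv)=\sum_{j\ge0} c_jt^j$, where*

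$$\sum_{j>K}\|c_j\|\le M2^{-K},\qquad \|c_j\|\le2MK^j\quad(j\ge0). \tag{8}$$

*For a polynomial estimate of degree at most $D$ this holds with $K=D$ and without the restriction on $\max|v_i|$.*

*Proof.* Under $P_g$ expand $\hat f-g=\sum_\alpha u_\alpha H_\alpha(\xi)$ in orthonormal Hermite polynomials. Then $\sum\|u_\alpha\|^2\le M^2$.

Let $U$ be a set of $D+1$ indices. For $A\subset U$ let $y^A$ be obtained from $y$ by replacing $y_i$, $i\in A$, with the corresponding coordinates of an independent copy $y'$. Each term in (2) omits some index of $U$, so $\sum_{A\subset U}(-1)^{|A|}\hat f(y^A)=0$. Averaging over $y'$ gives $\prod_{i\in U}(I-E_i)\hat f=0$, where $E_i$ integrates out $y_i$. Consequently $u_\alpha=0$ whenever $\alpha$ has more than $D$ nonzero entries.

The Hermite coefficients of $dP_{g+tv}/dP_g$ are $t^{|\alpha|}(v/\sigma)^\alpha/\sqrt{\alpha!}$. Hence $c_j=\sum_{|\alpha|=j}u_\alpha(v/\sigma)^\alpha/\sqrt{\alpha!}$ for $j\ge2$. Apply the Cauchy–Schwarz inequality, and then the multinomial formula on each of the at most $n^D$ sets of $\min(D,n)$ indices. This gives

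$$\|c_j\|^2\le M^2n^D\frac{(DH^2n^{-2\kappa})^j}{j!}\le M^2\left(\frac{eDH^2}{j}\,n^{D/j-2\kappa}\right)^j\le M^24^{-j},\qquad j>K.$$

The first bound in (8) follows. The Taylor polynomial of degree $K$ is therefore bounded by $2M$ on $[-1,1]$, and (7) gives the second bound. For a polynomial estimate, $b$ is itself a polynomial of degree at most $D$. ∎

The next lemma says that an estimate of low order faces the same alternative as a linear one.

LEMMA 2. *Let $q_0<q$, $\delta>0$, and let $k_n$ be integers with $n^\delta\le k_n\le\sqrt n$. Suppose that the $\hat f_n$ have order at most $D_n\le n^{-\delta}k_n^{q-q_0}$ and bounded risk on $W_2^{q_0}(1,1)$. Then for each $P>0$ and all large $n$,*

$$r(0,\hat f_n)\ge\varepsilon^2k_n/4\qquad\text{or}\qquad r(W_2^q(P,1),\hat f_n)\ge cPk_n^{-2q}, \tag{9}$$

*where $c$ depends only on $q_0,q,\delta$. The same holds along any subsequence.*

*Proof.* Take the trigonometric functions $e_1=1$, $e_{2l}=\sqrt2\cos2\pi lx$, $e_{2l+1}=\sqrt2\sin2\pi lx$, and let $k_n<k\le2k_n$. Put $v=c_1k_n^{-q_0}e_k$ and $u=c_2\sqrt P\,k_n^{q_0-q}$ with small constants $c_1,c_2$. Then $tv\in W_2^{q_0}(1,1)$ for $|t|\le1$, and $tv\in W_2^q(P,1)$ for $|t|\le u$.

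Lemma 1 applies with $g=0$, $\kappa=\delta$ and bounded $M$, and $Ku=O(n^{-\delta})$. Let $m=\lceil q/\delta\rceil$. By (8), on $[-u,u]$ the function $b(tv)$ differs from its Taylor polynomial of degree $m$ by $O(n^{-\delta(m+1)})=o(k_n^{-q})$. Applying (7) to this polynomial on $[-u,u]$, we get

$$c_1c_2\sqrt P\,k_n^{-q}\|\partial_kb(0)\|\le m\left[r(W_2^q(P,1),\hat f_n)^{1/2}+o(k_n^{-q})\right].$$

If the second inequality in (9) fails with a sufficiently small $c$, then $\|\partial_kb(0)\|\le1/2$ for all these $k$. The first inequality then follows from (6). ∎

All our estimates are built from the even polynomials

$$\varphi_m(u)=\frac{\sin(m\arcsin u)}{mu},\qquad m\ \text{odd},$$

of degree $m-1$. The numerator is, up to sign, a Chebyshev polynomial, and $\varphi_m(\sin\alpha)$ is the mean of $\cos2l\alpha$ over $|l|<m/2$. Hence

$$\begin{gathered}|\varphi_m(u)|\le\min\big(1,\ 1/(m|u|)\big),\quad 1-\varphi_m(u)\le m^2u^2/2\qquad(|u|\le1),\\ |\varphi_m(u)|\le(2|u|)^m\qquad(|u|>1).\end{gathered} \tag{10}$$

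The growth outside $[-1,1]$ is controlled as follows.

LEMMA 3. *Let $U=\|AY\|$, where $A$ is a matrix of operator norm at most $\nu/\varepsilon$, and let $EU^2\le(1-a)^2$, $0<a<1$. Then for $0\le L\le a^2/(8\nu^2)$*

$$E\big[(2U)^L;\ U>1\big]\le2\exp\big(-a^2/(8\nu^2)\big).$$

*Proof.* Put $X=(U-1+a)_+/\nu$. Gaussian concentration gives $P\{X>x\}\le e^{-x^2/2}$, so $Ee^{X^2/4}\le2$. If $U>1$, then $z=\nu X/a\ge U$, and

$$(2U)^L\le e^{Lz^2}\le e^{X^2/8}\le e^{X^2/4-a^2/(8\nu^2)}.\qquad ∎$$

LEMMA 4. *Let $Y$ consist of $d\ge13$ coordinates and have mean $\theta$. Let $0<\eta<1$ and $R\ge2(\|\theta\|+\varepsilon\sqrt d)$, and let $m$ be odd with $R/(\eta\varepsilon\sqrt d)\le m\le R^2/(256\varepsilon^2)$. Then*

$$\hat\theta=\frac{1-\varphi_m^2(\|Y\|/R)}{\|Y\|^2}\,\big(\|Y\|^2-d\varepsilon^2\big)\,Y \tag{11}$$

*is a polynomial of degree less than $2m$, and with an absolute constant $C$*

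$$E\|\hat\theta-\theta\|^2\le(1+C\eta)\min_h\big[(1-h)^2\|\theta\|^2+h^2d\varepsilon^2\big]+C\varepsilon^2/\eta. \tag{12}$$

*Proof.* The first assertion holds because $\varphi_m$ is even and $\varphi_m(0)=1$. The minimum in (12) equals $\omega=\|\theta\|^2d\varepsilon^2/(\|\theta\|^2+d\varepsilon^2)$. Put $T=\|Y\|^2/(d\varepsilon^2)$. Stein's estimate $S=(1-1/T)Y$ has risk at most $\omega+4\varepsilon^2$ [16, §3.4].

If $\|Y\|\le R$, then $\varphi_m^2\le\eta^2/T$ by (10), so that

$$\|\hat\theta-S\|^2\le\eta^4d\varepsilon^2(T-1)^2/T^3.$$

Since $ET^{-6}\le C$, the mean of $(T-1)^2/T^3$ is bounded. If $t=\|\theta\|^2/(d\varepsilon^2)\le1$, this mean is moreover at most $C[E(T-1)^4]^{1/2}\le C(t^2+1/d)$. Thus the event $\|Y\|\le R$ contributes at most $C\eta^4(\omega+\varepsilon^2)$ to $E\|\hat\theta-S\|^2$.

If $U=\|Y\|/R>1$, then $\|\hat\theta-S\|^2\le R^2(2U)^{4m+2}$. By Lemma 3 with $a=1/2$, this event contributes at most $2R^2\exp(-R^2/(32\varepsilon^2))\le C\varepsilon^2$. It remains to use the inequality

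$$\|\hat\theta-\theta\|^2\le(1+\eta)\|S-\theta\|^2+(1+1/\eta)\|\hat\theta-S\|^2.\qquad ∎$$

LEMMA 5. *Let $Y$ be a single coordinate, $\rho>0$, and $\tau\ge12\varepsilon$. There is a polynomial $\hat\theta(Y)$ of degree at most $32\rho/\tau$ such that, with an absolute constant $C$,*

$$E(\hat\theta-\theta)^2\le C\big[\min(\theta^2,\tau^2)+\varepsilon^2(\varepsilon/\tau)^8\big]\qquad\text{for }|\theta|\le\rho.$$

*Proof.* If $\rho\le\tau$, take $\hat\theta=0$. Otherwise let $R=4\rho$, choose an odd $m\in[R/\tau,2R/\tau]$, and put $\hat\theta=(1-\varphi_m^2(Y/R))^2Y$.

For $|Y|\le R$, (10) gives $|\hat\theta-Y|\le2\tau$ and $|\hat\theta|\le16|Y|^5/\tau^4$. The first bound yields the required estimate when $|\theta|\ge\tau$, and the second when $|\theta|<\tau$. For $|Y|>R$ we use Lemma 3 with $a=1/2$ and $L=8m+2\le18R/\tau\le R^2/(32\varepsilon^2)$. This event contributes at most $CR^2\exp(-R^2/(32\varepsilon^2))\le C\varepsilon^{10}/\tau^8$. ∎

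Two orthonormal bases will be needed. The first is the trigonometric one, $e_1,\dots,e_n$, with $e_n=\sin\pi nx$ when $n$ is even. Put $a_1(q)=0$ and, for $k\ge2$,

$$a_k(q)^{-2}=\sum_{j\in\mathbf Z}\big(2\pi(\lfloor k/2\rfloor+jn)\big)^{-2q}.$$

Then $a_k(q)\ge ck^q$ for $2\le k\le n$, and $a_k(q)\sim(\pi k)^q$ when $k\to\infty$, $k=o(n)$. The Cauchy–Schwarz inequality on each class of frequencies modulo $n$ shows that for periodic $f$

$$\sum_{k>k_0}a_k(q)^2\theta_k^2\le\|\Pi_{k_0}f^{(q)}\|_2^2, \tag{13}$$

where $\Pi_{k_0}$ removes the frequencies of modulus less than $k_0/2$.

The second is a basis of piecewise polynomials [18]. Given $Q\ge1$ and $n_1\ge2Q$ consecutive design points, halve the set of points repeatedly, as evenly as possible, until the cells contain between $2Q$ and $4Q$ points. Let $V_j$ consist of the vectors which are polynomials of degree less than $Q$ on each of the $2^j$ cells of step $j$. Add the whole space as the last member of this chain.

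The orthogonal complement of $V_j$ in $V_{j+1}$ will be called level $j$. It has an orthonormal basis with between $Q$ and $3Q$ vectors supported on each cell of step $j$, all orthogonal to polynomials of degree less than $Q$. By Taylor's formula on each cell, the coordinates $\theta^{(j)}$ of $f$ at level $j$ satisfy

$$|\theta^{(j)}|_p\le C(Q)\,\ell_j^{\,q+1/2-1/p}\,\|f^{(q)}\|_p,\qquad \ell_j=2^{-j}n_1/n,\quad q\le Q. \tag{14}$$

*Proof of Theorem* 1. (a) Let $q_1<\infty$, and suppose that $D_n\le n^{\gamma-2\delta}$ along a subsequence, with $\delta>0$ small. Apply Lemma 2 with $q=q_1$ and $k_n=\lceil An^{1/(2q_1+1)}\rceil$. Since $r(0,\hat f_n)\le(1+o(1))\Delta_n(q_1,1)$, the first inequality in (9) fails when $A$ is large. Fix such an $A$. Since $\Delta_n(q_1,P)$ is proportional to $P^{1/(2q_1+1)}$, the second inequality fails when $P$ is large. This is a contradiction.

Let $q_1=\infty$, and suppose that $D_n\le n^{1/2-\beta}$ along a subsequence, with $\beta>0$. Choose $q>q_0$ with $(q-q_0)/(2q+2)>1/2-\beta$, and put $k_n=\lceil n^{1/(2q+2)}\rceil$. Lemma 2 applies with a small $\delta$. The first inequality in (9) contradicts the assumed rate for $q+1$, and the second contradicts the rate for $q$.

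(b) Fix an integer $Q$ with $q_0<Q\le q_1$, a number $\Lambda>1$, and a small $\eta>0$. Consider

$$q_0\le q\le Q,\qquad P,\sigma\in[1/\Lambda,\Lambda],\qquad V\le\Lambda.$$

We construct one polynomial estimate of degree $O(n^{(Q-q_0)/(2Q+1)})$ such that, uniformly in these parameters,

$$r(W_2^q(P,V),\hat f)\le\big(1+C\eta^{2/3}+o(1)\big)\Delta_n(q,P). \tag{15}$$

Here $C$ does not depend on $\eta$, while the $O$ and $o$ terms may. The degree is at most $D_n$ for large $n$. The assertion then follows by a diagonal argument, in which $Q$ increases to $q_1$, $\Lambda\to\infty$, and $\eta=\eta(Q,\Lambda)\to0$. Put $N=n^{1/(2Q+1)}$, and note that $\|f^{(j)}\|_2\le C$ for $j\le q$ on the classes considered.

We first reduce the interior of the interval to a periodic problem by smooth folding (cf. [19]). Let $n_1=\lceil\eta n\rceil$, $n'=n-n_1$ and $l=n'/n$. Take a smooth function $\alpha$ equal to 0 near 0 and to $\pi/2$ on $[\eta/2,1]$, and put

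$$y_i'=y_i\sin\alpha(x_i)+y_{i+n'}\cos\alpha(x_i),\qquad i\le n',$$

the second term being absent for $x_i\ge\eta/2$. These observations have independent $N(0,\sigma^2)$ errors. Their regression function $g(x)=f(x)\sin\alpha(x)+f(x+l)\cos\alpha(x)$ is $l$-periodic and equals $f$ on $[\eta/2,l]$.

By Leibniz's formula, $g^{(q)}$ is the sum of $f^{(q)}\sin\alpha+f^{(q)}(\cdot+l)\cos\alpha$, whose squared $L_2$-norm is at most $P$, and a periodic function whose derivative has norm $O(1)$. Rescale $[0,l]$ to $[0,1]$, and let $\theta_k$ be the trigonometric coordinates of $g$. With $k_0=\lceil\eta N\rceil$, (13) gives

$$\sum_{k>k_0}a_k(q)^2\theta_k^2\le P+o(1),\qquad \sum_{k>k_0}k^{2q_0}\theta_k^2=O(1). \tag{16}$$

Replacing $n$ by $n'$ changes $\Delta_n$ by a factor at most $1+C\eta$, and we keep the notation $\varepsilon$, $w$ for the new sample size.

Estimate $\theta_k$ by $Y_k$ for $k\le k_0$, at a cost of at most $C\eta\Delta_n(q,P)$. Divide the remaining indices into $O(\log n)$ consecutive blocks, a block starting at $k$ having length $d\in[\eta k,3\eta k]$. On each block use (11), with $R$ a large constant times $k^{-q_0}+\sqrt{d/n}$, and $m$ an odd integer close to a large constant times $R\sqrt{n/d}$. These constants depend only on $Q,\Lambda,\eta$. By (16), and since $d\to\infty$, the conditions of Lemma 4 hold for large $n$. The degree is

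$$O\big(1+\sqrt n\,N^{-q_0-1/2}\big)=O\big(n^{(Q-q_0)/(2Q+1)}\big). \tag{17}$$

In (12) take $h=(1-(k/w)^q)_+$ on the block starting at $k$. By (16), the bias terms sum to at most $(1+o(1))P(\pi w)^{-2q}$. The variance terms sum to at most $(1+3\eta)\varepsilon^2w\int_0^1(1-t^q)^2dt$. In view of (3), the risk on the points $n_1<i\le n'$ is at most $(1+C\eta+o(1))\Delta_n(q,P)$.

On each of the two remaining groups of $n_1$ points use the piecewise polynomial basis. Keep the empirical coordinates in $V_0$ and at the levels with $\ell_j\ge1/N$, at a cost of at most $C\eta N\varepsilon^2$. Treat every other level as a block in (11), choosing $R$ and $m$ as above with $1/\ell_j$ in place of $k$. Such a block has dimension of order $\eta/\ell_j$, so (17) remains valid. By (12) and (14), the risk of these levels is at most

$$C\sum_j\min\big(\ell_j^{2q},\ \eta\varepsilon^2/\ell_j\big)+O(\varepsilon^2\log n)\le\big(C\eta^{2/3}+o(1)\big)\Delta_n(q,P).$$

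This proves (15) for an estimate which involves $\sigma$ only through the term $d\varepsilon^2$ in (11). Replace $\sigma^2$ there by $\hat\sigma^2=\sum(y_{i+1}-y_i)^2/(2n-2)$, which does not raise the degree. We have $E(\hat\sigma^2-\sigma^2)^8=O(n^{-4})$ and $ET^{-4}\le C$, and Lemma 3 gives $E\varphi_m^8(\|Y\|/R)\le3$. By Hölder's inequality, the mean square change on a block is $O(d\varepsilon^2/n)$. The total change is $O(\varepsilon^2)$, so (15) persists. ∎

*Proof of Theorem* 2. Put $N=n^{1/(2q+1)}$. The two terms of $\psi_n(D)$ are equal when $D^p=N$.

For the upper bound we may therefore assume that $D^p\le N$, allowing noninteger $D$. Let $d=(nD^{p-2})^{1/(2s+1)}$. Then

$$d\ge N,\qquad d^{-2s}D^{p-2}=d/n\le\psi_n(D),\qquad d^{-s}/D\ge n^{-1/2}.$$

Use the piecewise polynomial basis with $n_1=n$ and $Q=q$. Keep the empirical coordinates in $V_0$ and at the levels with $2^j\le d$. At the other levels apply Lemma 5 to each coordinate, with $\rho_j=C2^{-js}$ from (14) and

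$$\tau_j=A\,d^{-s}D^{-1}(2^j/d)^{1/4}.$$

For a large constant $A$ we have $\tau_j\ge12\varepsilon$, and the degree is at most $D$. Since $\min(\theta^2,\tau^2)\le|\theta|^p\tau^{2-p}$ and $sp\ge1/2$, the risk is at most

$$\frac{Cd}n+C\sum_{2^j>d}\left[\rho_j^p\tau_j^{2-p}+2^j\varepsilon^2\Big(\frac\varepsilon{\tau_j}\Big)^8\right]\le\frac{Cd}n\left(1+\sum_{2^j>d}\Big[(d/2^j)^{1/4}+d/2^j\Big]\right)\le C\psi_n(D).$$

For the lower bound we need a localized form of (7). The interpolation formula of M. Riesz [17, Chap. IV] states that a trigonometric polynomial $T$ of degree at most $2K$ satisfies

$$T'(0)=\frac1{8K}\sum_{j=1}^{2K}(-1)^{j+1}\frac{T(\alpha_j)-T(-\alpha_j)}{\sin^2(\alpha_j/2)},\qquad\alpha_j=\frac{(2j-1)\pi}{4K}.$$

Apply it to $T(\alpha)=B(\sin\alpha)\big[\sin(K\alpha/2)/(K\sin(\alpha/2))\big]^2$, where $B$ is a real polynomial of degree at most $K$. As $\sin(\alpha_j/2)\ge j/(4K)$, we obtain

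$$|B'(0)|\le32K\sum_{1\le|j|\le2K}j^{-4}|B(u_j)|,\qquad u_{\pm j}=\pm\sin\alpha_j,\quad|u_j|\le2|j|/K. \tag{18}$$

Let $d$ be an integer with $N\le d\le2\sqrt n$. Take orthonormal $e_1,\dots,e_d$ which are scaled translates of one smooth bump, supported on disjoint intervals of length $\lfloor n/d\rfloor/n$. The class contains all sums $\sum\theta_ke_k$ with $|\theta|_p\le\rho=cd^{-s}$, and $\rho\max_x|e_k(x)|\le CN^{1/p-q}$.

Let $M^2<\infty$ be the risk of $\hat f$ on the class. Lemma 1 applies to $v=\rho e_k/2$ at every point with $|\theta|_p\le\rho/2$, with a value of $K$ independent of $d$. We have $K=D$ for polynomials. For estimates of order $D$ we have $K\le CD$ if $q>1/p$, and $K\le CD\log n$ if $q=p=1$. It suffices to prove that $M^2\ge c\psi_n(K)$.

For $d=\lceil N\rceil$ the ball $|\theta|_p\le\rho$ contains a cube $\max|\theta_k|\le c\varepsilon$. The uniform prior on its vertices gives $M^2\ge cN/n$. This settles the case $K^p>N$. Suppose now that $K^p\le N$, and take $d=\lceil(nK^{p-2})^{1/(2s+1)}\rceil$, which lies in $[N,2\sqrt n]$.

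Choose $\theta$ at random as follows. For each $j$ with $1\le|j|\le2K$, give the label $j$ and the value $\rho u_j/2$ to exactly $r_j=\lfloor K^p/(16j^4)\rfloor$ coordinates. The remaining coordinates are zero, and all such labellings are equally likely. At least $d/2$ coordinates remain unlabelled, and

$$|\theta|_p^p\le\frac{\rho^p}{8}\sum_{j\ge1}j^{p-4}\le(\rho/2)^p.$$

Let $k$ be uniformly distributed on the unlabelled coordinates. Write $b_k$ for the $k$th coordinate of the bias, and put

$$\Phi(u)=E\,b_k(\theta+u\rho e_k/2),$$

the mean being taken over $\theta$ and $k$.

If $k$ also receives the label $j$, then, given the new labelling, $k$ is uniform among the $r_j+1$ coordinates with that label. Since $\|b\|\le M$ on the class, it follows that

$$|\Phi(u_j)|\le M(r_j+1)^{-1/2}\le4Mj^2K^{-p/2}.$$

By (8), $\Phi$ differs on $[-1,1]$ from its Taylor polynomial of degree $K$ by at most $M2^{-K}\le MK^{-p/2}$. Hence (18) gives

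$$|\Phi'(0)|\le CMK^{1-p/2}.$$

On the other hand, $\Phi'(0)=(\rho/2)E\,\partial_kb_k(\theta)$, and by (6)

$$(d/2)\,\varepsilon^2E\big(1+\partial_kb_k(\theta)\big)^2\le M^2.$$

So either $M^2\ge d\varepsilon^2/8$ or $|\Phi'(0)|\ge\rho/4$. In both cases

$$M^2\ge c\min\big(d/n,\ d^{-2s}K^{p-2}\big)\ge c\,\psi_n(K).\qquad ∎$$

*Proof of Theorem* 3. We use the trigonometric basis. Write $D=D_n$, $z=\lambda\sqrt{A_0}$, $t_k=k/w_1$, and $B_1=\{k\colon 1/H<t_k\le H\}$, where $H$ is a large constant. By (3),

$$D_n^*\sqrt{\Delta_0}=\sqrt{P_0}\,(\pi w_1)^{-q_0}. \tag{19}$$

We begin with necessity. Clearly $A_0\ge1$. The bias is a polynomial of degree at most $D$, bounded on $F_0$ by $M=((A_0+o(1))\Delta_0)^{1/2}$. For $k\in B_1$ let $v_k$ and $g_k$ be the largest multiples of $e_k$ lying in $F_0$ and $F_1$, respectively. By (3) and (19), uniformly in $k$,

$$\|v_k\|\sim D_n^*\sqrt{\Delta_0}\;t_k^{-q_0},\qquad\|g_k\|^2\sim\Delta_1t_k^{-2q_1}/(2q_1+1).$$

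Thus (7) gives

$$\beta_k:=\|\partial_kb(0)\|\le DM/\|v_k\|=(z+o(1))\,t_k^{q_0}. \tag{20}$$

Let the maximum $\mu_n$ of $\beta_kt_k^{-q_1}$ over $B_1$ be attained at $k=l$. By (20), $\mu_n$ is bounded. We have $g_l=uv_l$ with $Du=O(\sqrt{\Delta_1/\Delta_0})=o(1)$. By (7), the terms of degree at least two in $b(\pm uv_l)$ sum to $O(MD^2u^2)=o(\sqrt{\Delta_1})$. Therefore

$$\tfrac12\|b(g_l)-b(-g_l)\|=\beta_l\|g_l\|+o(\sqrt{\Delta_1}).$$

The points $tv_l+t'v_k$ with $|t|,|t'|\le1/2$ lie in $F_0$. So the polynomial $t\mapsto\partial_kb(tv_l)$ is bounded by $2DM/\|v_k\|=O(1)$ for $|t|\le1/2$. One more application of (7) gives $\partial_kb(\pm g_l)=\partial_kb(0)+o(1)$, uniformly in $k\in B_1$. Averaging (6) over the two points $\pm g_l$, we find

$$r(F_1,\hat f_n)\ge\frac{\mu_n^2\Delta_1}{2q_1+1}+\varepsilon^2\sum_{k\in B_1}(1-\beta_k)_+^2-o(\Delta_1).$$

Now use (20), the bound $\beta_k\le\mu_nt_k^{q_1}$, and the identity $\varepsilon^2w_1=\Delta_1(q_1+1)/q_1$. They show that $A_1$ is at least the minimum over $\mu\ge0$ of the expression in (5), with the integral restricted to $[1/H,H]$. Only a bounded range of $\mu$ matters here. By monotone convergence and compactness, these minima tend to $\Gamma(z)$ as $H\to\infty$. The argument applies equally along a subsequence.

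We pass to sufficiency. Fix a small $\eta>0$. Let $\mu$ attain the minimum in (5), and put $h_k=(1-\min(\mu t_k^{q_1},zt_k^{q_0}))_+$. Take $H$ so large that $h_k=0$ for $t_k\ge H$. Write $a_k=a_k(q_0)$ and $B_2=\{k\colon Hw_1<k\le w_0/\eta\}$, and define

$$U_1^2=\frac{\sum_{B_1}a_k^2Y_k^2}{(1+\eta)^2P_0},\qquad U_2^2=\frac{\sum_{B_2}Y_k^2}{R^2},\qquad X=\sum_{B_2}(Y_k^2-\varepsilon^2).$$

Here $R=C(Hw_1)^{-q_0}$. By (13), the constant can be chosen independently of $H$ and $\eta$ so that $EU_2^2\le1/4$ on both classes for large $n$. On both classes we also have $EU_1^2\le(1+\eta)^{-2}+o(1)$. Choose odd numbers $m_1\sim(1-\eta)D$ and $m_2\sim R/\sqrt{\eta\Delta_0}$, and put

$$G_1=\varphi_{m_1}(U_1),\qquad G_2=\varphi_{m_2}^2(\sqrt X/R).$$

Both are real polynomials in $Y$, because $\varphi_m$ is even. Define

$$\hat\theta^0_k=\big(1-a_k(\pi w_0)^{-q_0}\big)_+Y_k,\qquad
\hat\theta^1_k=\begin{cases}Y_k,&t_k\le1/H,\\ Y_k-G_1(1-h_k)Y_k,&k\in B_1,\\ 0,&t_k>H,\end{cases}$$

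$$\hat\theta=G_2\hat\theta^1+(1-G_2)\hat\theta^0.$$

The degree of $\hat\theta$ is at most $m_1+2m_2$. By (19), $m_2\le CH^{-q_0}\eta^{-1/2}D$, so the degree is at most $D$ once $H$ is large enough in terms of $\eta$.

Write $O_*(\delta_n)$ for a random quantity whose $L_r$-norm is $O(\delta_n)$ for each $r<\infty$, uniformly on the class considered. Lemma 3 applies to $U_1$ and $U_2$ with $a$ fixed and $\nu^{-2}$ of order $nw_1^{-2q_0}$, that is, of order $w_0D^2$. Hence the event $\Omega=\{U_1\le1,\ U_2\le1\}$ has probability $1-O(e^{-cw_0})$.

For $X<0$ the quantity $m_2^2|X|/R^2$ is bounded. Moreover, (7) gives $|\varphi_m(u)-1|\le\cosh(m|u|)-1$ for complex $u$. Put $\bar G=\min(G_2,1)\in[0,1]$. Together with (10), these facts show that on $\Omega$

$$|1-G_2|=O(|X|/\Delta_0),\qquad G_2-\bar G=O(X_-/\Delta_0),\qquad\bar GX\le2\eta\Delta_0. \tag{21}$$

With Lemma 3 they also show that $G_1$ and $G_2$ are $O_*(1)$. So the loss of $\hat\theta$ is $O_*(1)$, and the complement of $\Omega$ contributes $o(\Delta_1)$ to the risk. From now on we work on $\Omega$.

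Let $f\in F_0$. The loss of $\hat\theta^0$ is $O_*(\Delta_0)$. Its mean is at most $(1+o(1))\Delta_0$ by (3) and (13), and its variance is $O(\varepsilon^2\Delta_0)=o(\Delta_0^2)$. For $\hat\theta^1$, the bounds $|G_1|\le1/(m_1U_1)$ and $1-h_k\le zt_k^{q_0}$, together with (19), give

$$G_1^2\sum_{B_1}(1-h_k)^2Y_k^2\le(1+C\eta)A_0\Delta_0.$$

The noise in the coordinates $k\le Hw_1$ has squared norm $O_*(\Delta_1)$, and $\sum_{k>w_0/\eta}\theta_k^2\le C\eta^2\Delta_0$. Expanding the squares in $X$, we also get

$$\sum_{B_2}\theta_k^2\le2X+Z,\qquad 0\le Z=O_*(\varepsilon^2\sqrt{w_0}).$$

Consequently

$$\|\hat\theta^1-\theta\|^2\le(1+C\eta)A_0\Delta_0+2X+O_*(\delta_n),\qquad\delta_n=o(\Delta_0). \tag{22}$$

The weights $G_2$ and $\bar G$ differ only when $X<0$. In that case $X_-\le Z/2$, and both losses are $O_*(\Delta_0)$. By (21), replacing $G_2$ by $\bar G$ therefore changes $\hat\theta$ by $o(\Delta_0)$ in mean square. Convexity of the loss, (21), (22) and the condition $A_0\ge1$ now yield

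$$r(F_0,\hat\theta)\le(1+C\eta+o(1))A_0\Delta_0,$$

with $C$ independent of $\eta$ and $H$.

Let $f\in F_1$. Then $\sum_{B_1}Y_k^2=O_*(\Delta_1)$, so that $1-G_1\le m_1^2U_1^2/2=O_*(\Delta_1/\Delta_0)$. Up to $o(\Delta_1)$, the risk of $\hat\theta^1$ is thus that of the linear estimate obtained by setting $G_1=1$. By (3) and (13), the latter is at most $(\Gamma(z)+C/H+o(1))\Delta_1$.

Further, $X=O_*(\Delta_1+\varepsilon^2\sqrt{w_0})$ and $\|\hat\theta^0-\hat\theta^1\|^2=O_*(\Delta_0)$. By (21),

$$E\big[\|\hat\theta-\hat\theta^1\|^2;\ \Omega\big]=O(\Delta_1^2/\Delta_0+\varepsilon^2)=o(\Delta_1).$$

A diagonal argument with $\eta\to0$ and $H\to\infty$ proves sufficiency. The last assertion of the theorem follows on taking $A_0=A_1=1$, since $\Gamma(\lambda)=1$ exactly when $\lambda\ge1$. ∎

*Proof of Theorem* 4. Let $M^2=r(F,\hat f)<\infty$, and in any orthonormal basis put

$$\tilde f=\sum_kY_k\big(e_k+\partial_kb(0)\big).$$

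By (6), the variance of $\tilde f$ is at most $r(0,\hat f)\le M^2$. Its bias at $f$ is the derivative of $b(tf)$ at $t=0$. By Lemma 1 with $g=0$, $v=f$ and $\kappa=0$, this derivative has norm at most $2MK$, where $K\le C(H)D\log n$. Hence $r(F,\tilde f)\le(1+4K^2)M^2$. ∎
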